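# Limits of Compressed and Event-Triggered Nash Equilibrium Seeking in Restricted Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression and event triggering are the two standard ways of saving communication in distributed Nash equilibrium (NE) seeking. This paper bounds what they can save in the worst case. We consider $n$ players with scalar actions and a Lipschitz, restricted strongly monotone game mapping. Protocols are arbitrary: each player knows its whole cost function, computes without limit, and may signal by staying silent. For every $\delta\in(0,1/2)$ and all large $n$, we prove two lower bounds for halving the initial error bound, valid on every network. First, $n^{2-\delta}$ triggering events are needed if the number of bits and the logarithm of the number of rounds are at most a fixed polynomial in $n$. A periodic scheme uses $O(n^2\log n)$ events, so this exponent is optimal. Second, protocols with at most $2^{n^{\delta/8}}$ rounds need $n^{5/2-\delta}$ bits, summed over links. The corresponding upper bound is $O(n^3\log^2 n)$ bits, and $O(n^2\log^2n)$ on a shared channel. The hard games need not be monotone. Their condition number is polynomial in $n$, with a degree that depends on $\delta$ and on the fixed polynomial.

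## I. INTRODUCTION

Networked decision problems in energy, traffic and sensing are often modelled as noncooperative games. When no coordinator announces the joint action, the players must reach a Nash equilibrium (NE) by exchanging messages. In the usual algorithms, each of the $n$ players keeps an estimate of all $n$ actions and sends it to its neighbours at every iteration [2]. The traffic is thus the product of the number of players, the length of an action profile and the number of iterations.

Two lines of work try to reduce this product. Compression shortens the messages [3], recently to a logarithmic number of bits [4]. Event triggering lets a player skip transmissions [5]. Chen, Huo, Wu, Dey and Shi [1] combined the two for restricted strongly monotone games on digraphs, with deterministic and stochastic triggers, and observed large savings in simulations. Their work raises the question of how many triggering events and bits remain necessary under the best possible design.

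Existing lower bounds do not answer it. Many apply only to algorithms whose iterates stay in a span of gradients [6], [7], a restriction that encoders and triggers need not obey. The study of unrestricted protocols goes back to Tsitsiklis and Luo [8]. For linear systems with $n$ unknowns and $n$ servers, the randomized complexity is quadratic in $n$, up to the word length and logarithms [9]. Multiparty bounds are commonly obtained by reduction from two parties [10]. Exponential bounds are known for general games [11], but those games lack the structure assumed in NE seeking.

The contributions of this paper are the following. Both lower bounds concern restricted strongly monotone games with a sufficiently large polynomial condition number, and hold for large $n$ on every network.

1. Protocols with at most $n^\alpha$ bits and $2^{n^\alpha}$ rounds, for fixed $\alpha$, need $n^{2-\delta}$ triggering events, even if everyone hears every transmission (**Theorem 1**). A periodic scheme attains the exponent 2 (**Proposition 1**).
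2. Protocols with at most $2^{n^{\delta/8}}$ rounds need $n^{5/2-\delta}$ bits, summed over links (**Theorem 2**). The average player therefore receives about $n^{3/2}$ bits in order to choose one number.
3. The bounds hold for all compressors and all deterministic or stochastic triggers, including those of [1], within these round and bit limits (**Corollary 1**).

Unlike span-based bounds, these results do not restrict how a player uses its cost function. To our knowledge, Theorem 2 is the first superquadratic bound of this generality for these games. No reduction across a single cut can prove it (Remark 1).

The proof borrows several ideas. Chains of hidden directions are due to Nemirovski [12], and the sequential structure resembles pointer chasing [13]. The chain is distributed by a real-valued form of secret sharing [14]. Hiding a tensor spike from short messages is studied in [15]. Lemma 5 is a differential relative of the cut-and-paste argument in [16], and Lemma 7 is a leakage-resilience statement in the spirit of [17].

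*Notations:* $\|\cdot\|$ is the Euclidean, Hilbert or operator norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The indicator of an event is $\mathbb 1[\cdot]$. The distance between probability laws is total variation. A subscript $Q$ restricts a vector or matrix to the rows belonging to $Q$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network Model

The players $1,\dots,n$ are the vertices of a known digraph and communicate in synchronous rounds. A protocol on any digraph is also a protocol on the complete digraph, so we prove the lower bounds there.

### B. Compressors and Triggers

**Definition 1.** In each round of a *$T$-round protocol*, each player sends on each outgoing link either nothing or a nonempty binary string. Its choice is any measurable function of its cost function, the round number, its past observations (including silences), and shared or private random bits. After round $T$, player $i$ outputs a number $\hat x_i$.

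A *trigger* is a pair (player, round) in which the player sends on at least one link. The *bit cost* is the total length of the strings on all links.

### C. Problem Formulation

Player $i$ chooses $x_i\in\mathbb R$ and privately knows its cost $J_i:\mathbb R^n\to\mathbb R$. The game mapping $F$ has entries $F_i=\partial J_i/\partial x_i$. We use the assumptions of [1].

**Assumption 1.** Each $J_i$ is strongly convex and continuously differentiable in $x_i$.

**Assumption 2.** The game has an NE $x^\star$, and $\langle F(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2$ for all $x$, where $\mu>0$.

**Assumption 3.** Each $F_i$ is $L$-Lipschitz.

The NE is the unique zero of $F$. The players know $\mu$, $L$ and a bound $R_0\ge\|x^\star\|$. Let $\mathcal G(n,\kappa)$ be the class of these games with $L/\mu\le\kappa$. An output is *$\varepsilon$-accurate* if $\|\hat x-x^\star\|\le\varepsilon R_0$.

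Our benchmark is the classical centre-of-gravity method. See [18] for cutting planes under weaker conditions.

**Proposition 1.** Let $\varepsilon\le1/2$. On every strongly connected digraph, a deterministic periodic protocol is $\varepsilon$-accurate on $\mathcal G(n,\kappa)$ with $O(n^2\log(n\kappa/\varepsilon))$ triggers and rounds and $O(n^3\log^2(n\kappa/\varepsilon))$ bits.

*Proof.* Normalize $\mu=R_0=1$, and put $\bar L=\sqrt n\kappa$ and $d=\varepsilon/(4\bar L)$. All players keep the same convex body, initially the ball of radius 2. Let $y$ be its centroid.

Player $i$ rounds $F_i(y)$ to $O(\log(n\kappa/\varepsilon))$ bits, so that the rounded vector $\tilde F$ is within $d^2/6$ of $F(y)$. This vector is collected along an in-tree and distributed along an out-tree, using at most $2n$ messages. If $\|\tilde F\|\le\varepsilon/2$, the players output $y$, and $\|y-x^\star\|\le\|F(y)\|\le\varepsilon$. Otherwise they intersect the body with $\{x:\langle\tilde F,y-x\rangle\ge0\}$.

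In the second case $\|y-x^\star\|\ge d$, so
$$\langle\tilde F,y-x\rangle\ge d^2/2-4\bar L\|x-x^\star\|.$$
The ball of radius $d^2/(8\bar L)$ about $x^\star$ is therefore never cut. Each cut removes at least a fraction $1/e$ of the volume [19]. Hence there are $O(n\log(n\kappa/\varepsilon))$ iterations. ∎

**Remark 1.** If each rounded number is announced once on a shared channel, the cost is $O(n^2\log^2(n\kappa/\varepsilon))$ bits. The same number suffices between the two sides of any partition of the players. If $F$ is affine, the players can send their rounded coefficients to one player. This takes $O(n)$ triggers and, on the complete graph, $O(n^2\log(n\kappa/\varepsilon))$ bits. Our hard games must therefore be nonlinear.

### D. Standard Facts

**(F1)** Let $\zeta$ be a standard Gaussian vector. The law of $\zeta+u$ has density $\exp(\langle\zeta,u\rangle-\|u\|^2/2)$ relative to that of $\zeta$. This density has second moment $e^{\|u\|^2}$, and the two laws are within $\|u\|$. Conditioning $\zeta$ on an event of probability $p$ gives a mean of norm at most $\sqrt{2\ln(1/p)}$.

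**(F2)** The singular values of an $N\times m$ standard Gaussian matrix, $N\geq m$, lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$. A cap $\{\langle v,v_0\rangle\ge t\}$, $t\geq0$, of the unit sphere in $\mathbb R^d$ has measure at most $e^{-dt^2/2}$. For these bounds, and for Dudley's inequality and Gaussian concentration, see [20], [21].

**(F3)** Let $\mathcal H_r$ be the reproducing kernel Hilbert space of $b_r(y,p)=\exp(-\|y-p\|^2/(2r^2))$. For any $p$, put $\hat y=(y-p)/r$. The functions $b_r(y,p)\hat y^{\mathbf j}/\sqrt{\mathbf j!}$, over multi-indices $\mathbf j$, form an orthonormal basis [22].

This induces a rotation-invariant norm on polynomials in $\hat y$, the Fock norm. In that norm, $\langle z,\hat y\rangle^q$ has norm $\sqrt{q!}\|z\|^q$ for complex $z$. Multiplication by a coordinate has norm at most $\sqrt{q+1}$ on polynomials of degree $q$.

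**(F4)** The homogeneous harmonic polynomials of degree $q$ on $\mathbb R^d$ form an irreducible representation of the orthogonal group [23]. Its dimension is at least $\binom dq$, since multilinear monomials are harmonic. By Schur's lemma, a uniformly rotated element $Y$ satisfies $\mathbb E\langle z,Y\rangle^2\le\|z\|^2\|Y\|^2/\binom dq$ for every fixed $z$.

## III. A FAMILY OF HARD GAMES

### A. Game Development

Fix $\delta\in(0,1/2)$ and an integer $\alpha\ge3$. Put $\gamma=\delta/8$ and $k=\lceil100/\gamma\rceil$, and fix an even integer $q\ge(\alpha+900)/\gamma$. Throughout, $n$ is large in terms of these constants, and $C$, $O(\cdot)$ and $\Omega(\cdot)$ depend only on them. We treat two cases together:
$$\text{Case T (triggers): }K=\lfloor n^{1-3\gamma}\rfloor,\qquad\text{Case B (bits): }K=\lfloor n^{1/2-3\gamma}\rfloor .$$
Set
$$R=\sqrt K,\quad\omega=n^{-1/2+\gamma},\quad\rho=n^{-\gamma},\quad\Theta=\omega^{-q},\quad a=n^{30}\Theta,\quad\nu=n^{-5},\quad\lambda=4\sqrt{\ln n}.$$

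**Sharing matrix.** Split the players into $\bar n=\lfloor n/k\rfloor$ groups with sizes between $k$ and $2k$. Let the columns of $B\in\mathbb R^{n\times\bar n}$ be the normalized indicator vectors of the groups. Put $m=\lfloor\bar n/100\rfloor$ and $\beta=\lfloor\bar n/400\rfloor$.

**Lemma 1.** There is $\bar U\in\mathbb R^{\bar n\times m}$ with orthonormal columns such that the following holds for $U=B\bar U$, $P=I-UU^\top$ and $\bar P=I-\bar U\bar U^\top$. Let $Q$ be a set of at most $\bar n/100$ groups. For every $\sigma\in\mathbb R^n$ there is $u\in\operatorname{range}P$, linear in $\sigma$, with $u_Q=\sigma_Q$ and $\|u\|\le5\|\sigma\|$. The same holds for $\bar P$ on $\mathbb R^{\bar n}$. Moreover, $P_{ii}\ge1/25$ for all $i$.

*Proof.* Take an $\bar n\times m$ Gaussian matrix. There are at most $e^{0.06\bar n}$ sets $Q$. Apply (F2) with $t=\sqrt{\bar n}/2$. With positive probability, the matrix has norm at most $1.6\sqrt{\bar n}$, and deleting any $Q$ leaves smallest singular value at least $0.39\sqrt{\bar n}$.

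Let $\bar U$ be an orthonormal basis of its range. Then $\|U_Q\|^2=\|\bar U_Q\|^2\le24/25$, so $P_{QQ}\succeq I/25$. Take $u=P_{\cdot Q}P_{QQ}^{-1}\sigma_Q$, for which $\|u\|^2=\sigma_Q^\top P_{QQ}^{-1}\sigma_Q$. The argument for $\bar P$ is the same. ∎

**Hidden chain.** Let $v=(v_1,\dots,v_K)$ be a uniformly random orthonormal system in $\mathbb R^m$. Put $p_0=0$ and $p_j=v_1+\dots+v_j$. Let $\Pi_j$ project onto the span of $v_1,\dots,v_j$, and write $t_j=\langle v_j,y\rangle$ for $y\in\mathbb R^m$. Define the real polynomial
$$Y_j(y)=\mathbb E_u\big(t_j+\mathrm i\langle u,y\rangle\big)^q,$$
where $u$ is a uniform unit vector orthogonal to $v_1,\dots,v_j$. It is homogeneous and harmonic, and depends only on $(I-\Pi_{j-1})y$.

Let $\mathcal R=\{1,2,4,\dots,r_{\max}\}$ with $4R\le r_{\max}<8R$. Define $w_0(y)=2n^2b_{r_{\max}}(y,0)$ and
$$w_j(y)=4n^2\sum_{l<j}\sum_{r\in\mathcal R}(\omega r)^{-q}\,b_r(y,p_l)\,Y_j(y),\qquad1\le j\le K.$$
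The hidden vector field has three kinds of terms.

- *Lock $j$*, for $1\le j\le K$, is $w_j(y)(\Pi_jy-p_j)$.
- *Signpost $l$*, for $0\le l<K$, is $\varphi_l(y)v_{l+1}$, where $\varphi_l(y)=f_l(y)(t_{l+1}-1)$. Here $f_l=w_l$ in Case T and $f_l=b_\rho(\cdot,p_l)$ in Case B.
- The *anchor* is $Wb_\rho(y,p_K)(y-p_K)$, where $W=n^{10}\Theta$.

Let $G_0(y)$ be $y$ plus all locks and signposts, and let $G$ be $G_0$ plus the anchor.

The equilibrium will lie next to $p_K$. Lock $j$ is negligible unless $y$ has more than a chance correlation with $v_j$. The next direction must therefore be read from a signpost, and the sharing will force many players to take part in each reading.

We regard the coordinates of these terms as elements of $\mathcal H=\mathcal H_\rho\oplus\bigoplus_{r\in\mathcal R}\mathcal H_r$, placing each summand according to its bandwidth. An element of $\mathcal H$ is evaluated by adding its components. By the reproducing property, its values and gradients are at most $\sqrt n$ times its norm.

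**Lemma 2.** Let $1\le j\le K$. Let $A$ be an affine function, depending on $v$ in any way, with $\|\nabla A\|\le1$ and $|A(0)|\le R$. Condition on $v_1,\dots,v_{j-1}$, and fix unit vectors $z_1,\dots,z_N\in\mathcal H$.

(i) For $h=w_jA$, we have $\|h\|\le n^5\Theta$ and $\mathbb E\max_i\langle z_i,h\rangle^2\le Nn^{10-2\gamma q}$.

(ii) For $h=b_\rho(\cdot,p_j)A$, we have $\|h\|\le3R$. If $N\le e^{m/4}$, then $\mathbb E\max_i\langle z_i,h\rangle^2\le\exp(-n^\gamma)$.

*Proof.* (i) For $l<j$ and $\hat y=(y-p_l)/r$, we have $r^{-q}Y_j(y)=Y_j(\hat y)$. Put $\hat y_0=1$. Then $h$ is a combination of $O(n^2\log n)$ functions
$$b_r(y,p_l)\,\hat y_c\,Y_j(\hat y),\qquad0\le c\le m,$$
with coefficients of size at most $32n^2R\Theta$. By (F3), each function is the image of $Y_j$ under a fixed linear map of norm at most $\sqrt{q+1}$, and $Y_j$ has Fock norm at most $C$. By (F4), its inner product with a fixed unit vector has second moment at most $Cn^{-q}$. Bound the maximum of squares by their sum, apply the triangle inequality in $L^2$, and use $\Theta n^{-q/2}=n^{-\gamma q}$.

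(ii) With $\hat y=(y-p_j)/\rho$, the function $h$ is a combination of the $m+1$ orthonormal functions $b_\rho(y,p_j)\hat y_c$. Its coefficient vector has norm at most $3R$. Fix $c$, and call this function $e(v_j)$. Differentiating the kernel gives
$$|\langle e(u),e(u')\rangle|\le\eta_0:=4\rho^{-2}e^{-1/(8\rho^2)}\qquad\text{when }\|u-u'\|\ge1/2.$$
Fix a unit vector $z$. Suppose that $M$ points $u$, pairwise at distance at least $1/2$, satisfy $|\langle z,e(u)\rangle|\ge2\sqrt{\eta_0}$. Summing the $e(u)$ with suitable signs gives $4M^2\eta_0\le M+M^2\eta_0$, so $M\le1/\eta_0$.

All such $u$ therefore lie in at most $1/\eta_0$ caps of radius $1/2$. Since $m-j\ge0.9m$, each cap has measure at most $e^{-m/3}$ by (F2). Hence
$$\mathbb E\max_i\langle z_i,e(v_j)\rangle^2\le4\eta_0+Ne^{-m/3}/\eta_0 .$$
Multiplying by $9R^2(m+1)$ leaves a quantity below $\exp(-n^\gamma)$. ∎

Direct evaluation gives $\|\varphi_0\|\le n^5\Theta$. Consequently, any sum of distinct locks, signposts and the anchor has Frobenius norm at most $n^{12}\Theta$, as a matrix with $m$ rows in $\mathcal H$. Also, $G_0$ is bounded by $n^7\Theta$ and is $n^7\Theta$-Lipschitz on the ball $\|y\|\le3R$.

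For $l\ge1$, evaluate at $p_l$ the component of $\varphi_l$ with bandwidth 1 in Case T, or $\rho$ in Case B. This gives $\|\varphi_l\|\ge2\Theta$ and $\|\varphi_l\|\ge1$, respectively.

**Private costs.** Let $H\subset\mathcal H$ be spanned by the basis functions centred at 0 up to a large finite degree. The systems $v$ form a compact set, so projections onto $H$ converge uniformly in $v$ as the degree grows. Choose it so that projection changes $G-\mathrm{id}$ and its Jacobian by at most $n^{-4}$, and keeps at least half the norm of each $\varphi_l$.

In the tables below, every term is replaced by its projection and keeps its name. The upper bounds above survive projection. Let $M$ and $Z$ be independent of each other and of $v$, each with $n$ independent standard Gaussian rows in $H$. Define
$$\theta=U(G-\mathrm{id})+aPM,\qquad X=\theta+\nu Z. \tag{1}$$
Row $X_i$ is the private *table* of player $i$.

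Let $\chi(y)$ equal 1 for $\|y\|\le2R$ and 0 for $\|y\|\ge3R$, and be affine in $\|y\|$ in between. With $L_0=n^6a^2$, define
$$F(x)=Uy+L_0Px+\chi(y)X(y),\qquad y=U^\top x, \tag{2}$$
and $J_i(x)=\int_0^{x_i}F_i(t,x_{-i})\,dt$. The cost $J_i$ is determined by $X_i$ and public data.

### B. Equilibrium Analysis

**Lemma 3.** If $\|y\|\le3R$ and $\|y-p_K\|\ge\rho/2$, then $\langle G_0(y),y-p_K\rangle\ge\rho^2/5$.

*Proof.* Expand $Y_j$ binomially. The bound $\mathbb E\langle u,y\rangle^{2c}\le C(\|(I-\Pi_j)y\|^2/n)^c$ and Young's inequality give
$$Y_j(y)\ge t_j^q/2-C\big(\|y-p_l\|/\sqrt n\big)^q\qquad(l<j).$$
The function $t^qe^{-t^2/2}$ is bounded, and $(\omega\sqrt n)^{-q}=n^{-\gamma q}$. The negative terms therefore contribute at least $-n^{-10}$ to $w_j$. In particular, $w_j\ge-n^{-10}$.

Put $d_j=\max\{1,\min_{l<j}\|y-p_l\|\}$, and call $j$ *active* if $|t_j|\ge2\omega d_j$. For active $j$, the term with the nearest $p_l$ and with $d_j\le r\le2d_j$ gives $w_j\ge n^2$. Also $w_0\ge n^2$.

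Let $l$ be the largest active index, or 0 if there is none, and put $d=\|y-p_l\|$. Then $|t_j|\le2\omega\max\{1,d\}$ for $j>l$. We have
$$\langle y,y-p_K\rangle=d^2+\sum_{j\le l}(t_j-1)-\sum_{j>l}t_j.$$
Lock $j$ contributes $w_j\sum_{i\le j}(t_i-1)^2$, and signpost $j$ contributes $f_j(t_{j+1}-1)^2$. Using $t+n^2t^2\ge-1/(4n^2)$, we obtain
$$\langle G_0(y),y-p_K\rangle\ge d^2-\frac1n+\mathbb 1[l<K]\Big(f_l(y)(t_{l+1}-1)^2-2K\omega\max\{1,d\}\Big). \tag{3}$$

If $l=K$, then $d\ge\rho/2$ and the claim follows. Suppose $l<K$.

- In Case T, $|t_{l+1}|\le8\omega R\le1/2$. The last bracket in (3) is at least $n^2/4-K\geq1$.
- In Case B, $K\omega\le\rho^2$. If $d\ge2\rho$, the right side of (3) is at least $\rho^2$ without the signpost. If $d<2\rho$, the signpost contributes at least $e^{-2}/2$, while the negative terms total at most $3\rho^2$. ∎

**Lemma 4.** With probability $1-O(1/n)$, the game (2) belongs to $\mathcal G(n,n^{q+70})$ with $\mu=1/(2n^2)$, $L=2L_0$ and $R_0=1.1R$. Moreover, $\|U^\top x^\star-p_K\|\le1$.

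*Proof.* Consider a standard Gaussian element of $H$. Its values and first directional derivatives have variance $O(\rho^{-2})$, and its second derivatives have variance $O(\rho^{-4})$. By Dudley's inequality, the expected supremum of its value and gradient on $\|y\|\le3R$ is $O(\rho^{-1}\sqrt{n\log n})$. By Gaussian concentration, the supremum exceeds $n$ with probability below $n^{-3}$. Assume this bound for all rows of $M$, $Z$ and $U^\top Z$.

Then
$$U^\top F=\tilde G(y):=(1-\chi)y+\chi\,(G+\eta)(y),\qquad PF=L_0Px+N(y).$$
Here $G$ is the unprojected field. The error $\eta$ is bounded by $n^{-3}$ and is $n^{-3}$-Lipschitz on the ball. Both $N$ and $\chi X$ are bounded by $n^2a$ and are $n^2a$-Lipschitz.

On the ball $\|y-p_K\|\le\rho/2$, the Jacobian of the anchor is at least $(W/2)I$. Hence $\tilde G$ is $W/4$-strongly monotone there. The locks, signposts and anchor vanish at $p_K$, so $\|\tilde G(p_K)\|\le2R$. By Brouwer's theorem, $\tilde G$ has a zero $y^\star$ within $8R/W$ of $p_K$.

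We claim that
$$\langle\tilde G(y),y-y^\star\rangle\ge n^{-2}\|y-y^\star\|^2\qquad\text{for all }y. \tag{4}$$
On the small ball this follows from strong monotonicity. Elsewhere in $\|y\|\le3R$, the anchor has nonnegative inner product with $y-y^\star$, so Lemma 3 gives
$$\langle(G+\eta)(y),y-y^\star\rangle\ge\rho^2/5-n^7\Theta\cdot8R/W-5Rn^{-3}\ge n^{-2}\|y-y^\star\|^2.$$
For $\|y\|\ge2R$, we have $\langle y,y-y^\star\rangle\ge\|y-y^\star\|^2/5$. Taking convex combinations proves (4).

Put $x^\star=Uy^\star-N(y^\star)/L_0$. Then $F(x^\star)=0$ and $\|x^\star\|\le R+2$. Write $d_1=\|y-y^\star\|$ and $d_2=\|P(x-x^\star)\|$. By (4),
$$\langle F(x),x-x^\star\rangle\ge n^{-2}d_1^2+L_0d_2^2-n^2a\,d_1d_2\ge\frac{\|x-x^\star\|^2}{2n^2}.$$
Finally, $F$ is $2L_0$-Lipschitz, and the slope of $F_i$ in $x_i$ is at least $L_0/25-n^2a>0$. The condition number is $4n^8a^2\le n^{q+70}$. ∎

## IV. INFORMATION CARRIED BY MESSAGES AND SILENCES

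### A. Transcripts and Hybrid Laws

Fix a protocol with $T\le2^{n^\alpha}$, and fix its random bits. We make two changes to it.

- A player stops sending before its own total exceeds $n^\alpha$ bits. This does not affect runs of bit cost at most $n^\alpha$.
- In one extra round, each player sends to another player its output, clipped to $[-2R,2R]$ and rounded to a multiple of $1/n$.

Order the *slots* (round, sender, receiver) lexicographically. A *transcript* $\pi$ lists the contents of an initial segment of slots, including the silent ones. There are at most $e^{C_0}$ transcripts, where $C_0=n^{2\alpha+2}$. A *stopped transcript* is the transcript up to a stopping time.

The tables that produce $\pi$ form a product set $\prod_iA_i(\pi)$. Here $A_i(\pi)$ consists of the tables for which player $i$ behaves as recorded, given what it receives. Therefore
$$\Pr(\pi\mid\theta)=\prod_i\psi_i(\pi;\theta_i),\qquad\psi_i(\pi;\theta_i):=\Pr\nolimits_Z\big(\theta_i+\nu Z_i\in A_i(\pi)\big). \tag{5}$$
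Call a stopped transcript *typical* if $\Pr(\pi\mid\theta)\ge e^{-2C_0}$. It is typical with probability at least $1-e^{-C_0}$.

A *continuation* $w$ for player $i$ records what that player sends and receives from the end of $\pi$ to a specified later slot. It defines $\psi_i(\pi,w;\theta_i)$ in the same way. Put
$$\ell_i=\max\{\ln\psi_i,-3C_0\},\qquad z_i=\mathbb 1[\ln\psi_i>-3C_0]\,\nabla_{\theta_i}\ln\psi_i .$$
The gradient of $\ln\psi_i$ is $\nu^{-1}$ times a conditional mean of $Z_i$. By (F1),
$$\|z_i\|\le\sqrt{6C_0}/\nu\le3n^{\alpha+6}. \tag{6}$$

From now on, count the anchor as part of lock $K$. Let $\mathbb P_l$ be the law obtained by keeping in (1) only locks $1,\dots,l$ and signposts $0,\dots,l-1$. Let $\mathbb P_l^+$ also keep lock $l+1$. Thus $\mathbb P_K$ is the actual law. Under $\mathbb P_l$, the tables depend on $v$ only through $v_1,\dots,v_l$.

**Definition 2.** A vector $h=h(v)\in H$ is *$N$-dispersed at level $j$* if, conditionally on $v_1,\dots,v_{j-1}$, the largest of its squared inner products with any $N$ fixed unit vectors has mean at most $n^{-2(\alpha+840)}$.

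Given a list of continuations, player $i$ is *blind to $h$ at $\pi$* if
$$|\ell_i(\pi,w;\theta_i+th)-\ell_i(\pi,w;\theta_i)|\le n^{-6}$$
for all $|t|\le1$ and all $w$ in the list.

### B. Indistinguishability Analysis

**Lemma 5.** Let $\pi$ be a stopped transcript. Give each player a list of at most $N/n$ continuations, determined by $\pi$ and including the empty one. Let $h$ be $N$-dispersed at level $j$, with $\|h\|\le2\lambda a$. Under $\mathbb P_{j-1}$, each player is blind to $h$ at $\pi$ with probability at least $1-n^{-10}$.

*Proof.* Condition on $v_1,\dots,v_{j-1}$, so that $h$ is independent of $(\theta,\pi)$. Fix a player $i$. By Lemma 1, choose $u\in\operatorname{range}P$ with $u_i=1$ and $\|u\|\le5$. Put $\theta^t=\theta+tuh^\top$ and
$$\mathcal D(\theta,\pi)=\max_{i',w}|\langle z_{i'}(\pi,w;\theta_{i'}),h\rangle|,\qquad I(t)=\|u\|_1\int_0^t\mathcal D(\theta^{t'},\pi)\,dt'.$$
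Between times 0 and $t$, each $\ell_{i'}(\pi,w;\cdot)$ changes by at most $|u_{i'}|I(t)/\|u\|_1$. If $\pi$ is typical and $I(t)\le1$, then (5) gives $\Pr(\pi\mid\theta)\le e\Pr(\pi\mid\theta^t)$.

Write $\min\{1,I(1)\}=\int_0^1I'(t)\mathbb 1[I(t)<1]\,dt$. It follows that
$$\mathbb E\big[\mathbb 1[\pi\text{ typical}]\min\{1,I(1)\}\big]\le e\|u\|_1\int_0^1\mathbb E\sum_\pi\Pr(\pi\mid\theta^t)\,\mathcal D(\theta^t,\pi)\,dt. \tag{7}$$

Given $h$, the shift $tuh^\top$ lies in the support of the Gaussian matrix $aPM$. By (F1), the density of $\theta^t$ relative to $\theta$ has $L^2$ norm at most $\exp(50\lambda^2)=n^{800}$. By independence, dispersion and (6),
$$\big(\mathbb E\,\mathcal D(\theta,\pi)^2\big)^{1/2}\le3n^{\alpha+6}n^{-\alpha-840}.$$
The Cauchy–Schwarz inequality and $\|u\|_1\le5\sqrt n$ now bound (7) by $n^{-30}$. Markov's inequality proves the claim for $t\in[0,1]$. Repeat the argument with $-h$. ∎

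**Lemma 6.** Let $0\le l<K$, and let $S$ be a set of at most $\beta$ groups. For the complete transcript $\pi$, the laws of $(v,\theta_S,\pi)$ under $\mathbb P_l$ and $\mathbb P_l^+$ are within $n^{-4}$.

*Proof.* Adding lock $l+1$, denoted $\Lambda$, shifts $\theta$ by $U\Lambda$. Apply Lemma 1 to each column to write $U\Lambda=V+h$. The columns of $V$ lie in $\operatorname{range}P$, with $\|V\|_{\rm F}\le5n^{12}\Theta$, and $h_S=0$. By (F1), dropping $V$ changes the law by at most $5n^{-18}$.

Each row $h_i$ equals $\langle u,\Lambda\rangle$ for some $\|u\|\le6$. By Lemma 2, it is $n$-dispersed at level $l+1$. Apply Lemma 5 with only the empty continuation. With probability $1-O(n^{-9})$, the transcript is typical and every player $i$ is blind to $h_i$. On this event,
$$\Pr(\pi\mid\theta+h)\ge e^{-n^{-5}}\Pr(\pi\mid\theta).$$
Since $h$ leaves $\theta_S$ unchanged, the claim follows. ∎

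We next add signpost $l$, where $1\le l<K$. Put $\hat\varphi=\varphi_l/\|\varphi_l\|$, and decompose $\theta_i=\theta_i^\perp+a\xi_i\hat\varphi$ orthogonally. Let $s=B^\top\xi$ be the vector of normalized group sums. Under $\mathbb P_l^+$, given $(v,\theta^\perp)$,
$$s=\bar Uc+\bar P\bar\zeta,$$
where $\|c\|\le n^{-18}$ and $\bar\zeta$ is standard Gaussian.

We have $P=(I-BB^\top)+B\bar PB^\top$. Thus, given also $s$, the groups are independent. On group $g$, the vector $\xi$ is standard Gaussian conditioned on its normalized sum being $s_g$. Passing to $\mathbb P_{l+1}$ only shifts $s$, by a vector $\sigma$ with $\|\sigma\|\le n^{-18}$. Under $\mathbb P_l^+$, with probability $1-O(n^{-6})$,
$$\|\xi\|_\infty\le\lambda,\qquad\|s\|_\infty\le\lambda-1,\qquad\|\bar\zeta\|\le n. \tag{8}$$

Define
$$\tilde\psi_i(\pi;t)=\psi_i(\pi;\theta_i^\perp+at\hat\varphi)\,\mathbb 1[|t|\le\lambda],\qquad\Psi_g(\pi;s_g)=\mathbb E\Big[\prod_{i\in g}\tilde\psi_i(\pi;\xi_i)\,\Big|\,s_g\Big].$$
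Let $\zeta$ be a standard normal variable. Player $i$ is *flat at $\pi$* if
$$\mathbb E\,\tilde\psi_i(\pi;\zeta)\ge(1-n^{-\gamma})\sup_t\tilde\psi_i(\pi;t).$$
A group is flat if all its members are. Flatness depends on $(v,\theta^\perp,\pi)$ and not on $\xi$.

For a group of size $k_g$, the law of $\xi_i$ given $s_g$ is normal with mean $s_g/\sqrt{k_g}$ and variance $1-1/k_g$. Suppose $|s_g|\le\lambda$. A Gaussian integral shows that its density relative to the law of $\zeta$, and the reverse density, have second moments at most $2n^{32/k}\le n^{\gamma/2}$. Hence, for $f:\mathbb R\to[0,1]$,
$$n^{-\gamma/2}\big(\mathbb Ef(\zeta)\big)^2\le\mathbb E[f(\xi_i)\mid s_g]\le n^{\gamma/4}\big(\mathbb Ef(\zeta)\big)^{1/2}. \tag{9}$$

**Lemma 7.** Let $\pi$ be a stopped transcript. Suppose that, with $\mathbb P_l^+$-probability at least $1-\epsilon$, at most $2\beta+1$ groups are not flat at $\pi$. For every set $S$ of at most $\beta$ groups, the laws of $(v,\theta_S,\pi)$ under $\mathbb P_l^+$ and $\mathbb P_{l+1}$ are within $\epsilon+O(n^{-4})$.

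*Proof.* *Flat groups.* We first show that a flat group satisfies
$$\Psi_g(\pi;t')\ge(1-n^{-6})\Psi_g(\pi;t)\qquad\text{if }|t|,|t'|\le\lambda,\ |t-t'|\le n^{-17}. \tag{10}$$
This is trivial if some $\tilde\psi_i$ vanishes identically. Otherwise, normalize each supremum to 1 and write $\tilde\psi_i=1-\epsilon_i$. Then $\mathbb E\epsilon_i(\zeta)\le n^{-\gamma}$, so (9) gives $\Psi_g\ge1-2kn^{-\gamma/4}\ge1/2$ on $[-\lambda,\lambda]$.

Let $\phi$ be the standard normal density. The product $\phi\Psi_g$ is the convolution of the functions $\phi-\phi\epsilon_i$, rescaled by $\sqrt{k_g}$. Expand this convolution. Every term with at least one factor $\phi$ is bounded by $C$ and is $C$-Lipschitz. The remaining term is at most $Cn^{-\gamma(k-1)}\le Cn^{-99}$.

On $[-\lambda,\lambda]$, the function $1/\phi$ and its derivative are at most $C\lambda n^8$. Therefore
$$|\Psi_g(\pi;t)-\Psi_g(\pi;t')|\le n^9\big(|t-t'|+n^{-99}\big),$$
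which proves (10).

*The other groups.* Fix an event $\mathcal A$ concerning $(v,\theta_S,\pi)$, and condition on $(v,\theta^\perp)$. Fix a value of $\pi$ with at most $2\beta+1$ non-flat groups. Let $Q$ consist of these groups and $S$, so that $|Q|\le\bar n/100$. Put
$$\Phi(s)=\mathbb E\Big[\mathbb 1[\mathcal A]\prod_i\tilde\psi_i(\pi;\xi_i)\,\Big|\,s\Big].$$
This is a function of $s_Q$ multiplied by $\prod_{g\notin Q}\Psi_g(\pi;s_g)$.

By Lemma 1, choose $u\in\operatorname{range}\bar P$ with $u_Q=\sigma_Q$ and $\|u\|\le5n^{-18}$. By (F1), the conditional $\mathbb P_{l+1}$-probability of $\mathcal A$ together with this value of $\pi$ is at least
$$\mathbb E\,\Phi(s+\sigma)=\mathbb E\Big[\Phi(s+\sigma-u)\,e^{\langle\bar\zeta,u\rangle-\|u\|^2/2}\Big].$$
The shift $\sigma-u$ vanishes on $Q$. When the last two inequalities in (8) hold, (10) shows that the integrand is at least $(1-n^{-4})\Phi(s)$.

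Sum over these values of $\pi$ and average over $(v,\theta^\perp)$. This gives $\mathbb P_{l+1}(\mathcal A)\ge\mathbb P_l^+(\mathcal A)-\epsilon-O(n^{-4})$ for every $\mathcal A$. ∎

We now cut the run into *phases* by stopping times. Let $\pi_l$ be the transcript at the end of phase $l$, or the complete transcript if the run ends earlier. Let $\pi_0$ be empty.

At $\pi_{l-1}$, give each player a list of continuations. In Case T it contains only the empty one. In Case B it contains the empty one and has size at most $e^{m/4}/n$. Call a group *blind in phase $l$* if all its members are blind to $2\lambda a\varphi_l/\|\varphi_l\|$ at $\pi_{l-1}$.

If a stopped transcript is typical and (8) holds, blindness has the following consequence. Whenever a member's record after $\pi_{l-1}$ is in its list, its function $\tilde\psi_i$ varies on $[-\lambda,\lambda]$ by a factor of at most $e^{2n^{-6}}$. Indeed, $\ell_i\ge-2C_0$ at the actual $\xi_i$, so the truncation of $\ell_i$ is inactive throughout this interval.

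**Lemma 8.** Suppose that the following holds for $1\le l<K$.

> **(H)** With $\mathbb P_l^+$-probability $1-O(n^{-4})$, at most $\beta+1$ groups are blind in phase $l$ and not flat at $\pi_l$.

Then, under $\mathbb P_K$, the probability that the run ends within $\lfloor K/2\rfloor$ phases with a $1/2$-accurate output is $O(1/n)$.

*Proof.* Let $\Delta_l$ be the largest distance between the laws of $(v,\theta_S,\pi_l)$ under $\mathbb P_l$ and $\mathbb P_{l+1}$, over sets $S$ of $\beta$ groups. Since $\pi_0$ is empty, Lemma 1 and (F1) give $\Delta_0\le5n^{-18}$.

Let $l\ge1$. By Lemma 2 and the lower bounds on $\|\varphi_l\|$, the vector $2\lambda a\hat\varphi$ is dispersed at level $l$. We may take $N=e^{m/4}$ in Case B. In Case T we may take $N=n$, because
$$4\lambda^2n^{60}\cdot n^{11-2\gamma q}\le n^{-2(\alpha+840)}.$$
By Lemma 5, all groups are blind with $\mathbb P_{l-1}$-probability at least $1-n^{-9}$.

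Blindness of the groups in $S$ is determined by $(v,\theta_S,\pi_{l-1})$. The definition of $\Delta_{l-1}$ and Lemma 6 therefore give
$$\mathbb P_l^+(\text{some group in }S\text{ is not blind})\le\Delta_{l-1}+O(n^{-4}).$$
Average this over a uniformly random $S$. Such an $S$ misses a given set of more than $\beta$ groups with probability at most $(1-\beta/\bar n)^\beta\le n^{-10}$. Hence more than $\beta$ groups fail to be blind with probability at most $\Delta_{l-1}+O(n^{-4})$.

By (H) and Lemmas 6 and 7, $\Delta_l\le\Delta_{l-1}+O(n^{-4})$. Thus $\sum_l\Delta_l=O(n^{-2})$. Put $l_0=\lfloor K/2\rfloor$. Since $\pi_{l_0}$ is a function of every later $\pi_l$, the laws of $(v,\pi_{l_0})$ under $\mathbb P_K$ and $\mathbb P_{l_0}$ are within $O(n^{-2})$.

Suppose that the conclusion of Lemma 4 holds and that the run ends within $l_0$ phases with a $1/2$-accurate output. Applying $U^\top$ to the announced outputs gives a vector $\check y$, determined by $\pi_{l_0}$, with $\|\check y-p_K\|\le0.6R$. Put $u=(p_K-p_{l_0})/\sqrt{K-l_0}$. Then
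$$\|\check y\|\le1.6R,\qquad\langle\check y,u\rangle\ge\sqrt{K-l_0}-0.6R\ge0.1R.$$
Under $\mathbb P_{l_0}$, given $\pi_{l_0}$ and $v_1,\dots,v_{l_0}$, the vector $u$ is uniform on the unit sphere of an $(m-l_0)$-dimensional space. By Chebyshev's inequality, this event has probability $O(1/n)$. ∎

## V. LOWER BOUNDS ON TRIGGERS AND BITS

In both theorems, the distribution is that of (2), conditioned on the event of Lemma 4. The estimates above hold for every value of the protocol's random bits, so they hold for randomized protocols.

### A. Number of Triggering Events

**Theorem 1.** Fix $\delta\in(0,1/2)$ and an integer $\alpha\ge3$. There is a constant $C$ and, for all large $n$, a distribution on $\mathcal G(n,n^C)$ with the following property. For every digraph and every protocol with at most $2^{n^\alpha}$ rounds, the probability of producing a $1/2$-accurate output with at most $n^{2-\delta}$ triggers and at most $n^\alpha$ bits is $O(1/n)$.

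*Proof.* Use Case T. End a phase as soon as $N_0=\lceil n^{1-4\gamma}\rceil$ different players have sent in it. A trigger occupies consecutive slots, so it meets at most two phases. A run with more than $\lfloor K/2\rfloor$ phases thus has $\Omega(n^{2-7\gamma})$ triggers. This exceeds $n^{2-\delta}$ plus the $n$ triggers of the extra round. By Lemma 8, it remains to verify (H).

Under $\mathbb P_l^+$, condition on $(v,\theta^\perp,s,\pi_{l-1})$, with $\|s\|_\infty\le\lambda$, and on the event $\|\xi\|_\infty\le\lambda$. An extension $\pi'$ of $\pi_{l-1}$ then has probability $\prod_gS_g(\pi')$, where
$$S_g(\pi')=\Psi_g(\pi';s_g)/\Psi_g(\pi_{l-1};s_g).$$

Put $c_i=\sup_t\tilde\psi_i(\pi_{l-1};t)$. Call a group *steady* if each member satisfies $\tilde\psi_i(\pi_{l-1};t)\ge(1-2n^{-6})c_i$ on $[-\lambda,\lambda]$. For a steady group, (9) gives
$$\Psi_g(\pi_{l-1};s_g)\ge(1-n^{-2})\prod_{i\in g}c_i.$$

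Suppose that one of its members $j$ is not flat at $\pi_l$. The function $f=1-\tilde\psi_j(\pi_l;\cdot)/c_j$ takes values in $[0,1]$ and has $\mathbb Ef(\zeta)>n^{-\gamma}$. By (9), $\Psi_g(\pi_l;s_g)\le(1-n^{-5\gamma/2})\prod_{i\in g}c_i$. Hence
$$S_g(\pi_l)\le1-n^{-3\gamma}. \tag{11}$$

Now follow the slots of phase $l$ with a process that starts at 1. It changes only at slots whose sender belongs to a group that has not yet sent in this phase. Let $p$ be the conditional probability of a message in such a slot. Multiply the process by $1/2$ after a message, and by $(1-p)^{-1/2}$ after silence. Since $p/2+\sqrt{1-p}\le1$, this is a supermartingale.

Only the sender's group factor $S_g$ changes at a slot. For a group that stays silent, the product of its factors $1-p$ is therefore $S_g(\pi_l)$. Let $J$ count the groups that are silent, steady and not flat. By (11), the final value of the process is at least $2^{-N_0}(1-n^{-3\gamma})^{-J/2}$. Markov's inequality gives
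$$\Pr(J\ge\beta/2)\le2^{N_0}\exp(-\beta n^{-3\gamma}/4)\le n^{-4}.$$

At most $N_0\le\beta/2$ groups are not silent. When $\pi_{l-1}$ is typical and (8) holds, every blind group is steady. This proves (H). ∎

**Remark 2.** Silence does carry information. The proof shows that it can reveal a signpost only if many players ran a noticeable risk of triggering, and then many of them do trigger. By Proposition 1, triggering rules cannot improve the exponent 2 attained by a periodic schedule on this class.

### B. Number of Transmitted Bits

**Theorem 2.** Fix $\delta\in(0,1/2)$. There is a constant $C$ and, for all large $n$, a distribution on $\mathcal G(n,n^C)$ with the following property. For every digraph and every protocol with at most $2^{n^{\delta/8}}$ rounds, the probability of producing a $1/2$-accurate output with bit cost at most $n^{5/2-\delta}$ is $O(1/n)$.

*Proof.* Use Case B with $\alpha=3$. A slot is identified by $h_0\le2n^\gamma$ bits. The *load* of a message is its length plus $h_0$. The load of a player in a phase is the total load of the messages it sends or receives in that phase. End a phase as soon as at least $\beta$ players have load above $m/10$. At most $\beta+1$ players then have such a load.

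Let each player's list contain all continuations of load at most $m/10$. A message and its slot have a self-delimiting description of length at most twice the load. Specifying the last slot takes $h_0$ further bits. The list therefore has at most
$$2^{m/5+1+h_0}\le e^{m/4}/n$$
elements, as required.

Suppose that $\pi_l$ is typical and (8) holds. Consider a member of a blind group whose load is at most $m/10$. Its record in phase $l$ is in its list, so $\tilde\psi_i(\pi_l;\cdot)$ varies on $[-\lambda,\lambda]$ by a factor of at most $e^{2n^{-6}}$. This player is flat. Every blind group that is not flat thus contains a player of load above $m/10$. This proves (H).

A completed phase has total player load at least $\beta m/10$. Each message counts for two players, and its load is at most $1+h_0$ times its length. The phase therefore contains at least
$$\frac{\beta m}{20(1+h_0)}=\Omega(n^{2-\gamma})$$
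bits. A run with more than $\lfloor K/2\rfloor$ phases has $\Omega(n^{5/2-4\gamma})$ bits. This exceeds $n^{5/2-\delta}$ plus the $O(n\log n)$ bits of the extra round. Lemma 8 completes the proof. ∎

**Corollary 1.** Consider any protocol, for example either algorithm of [1] with finitely encoded messages and any compressor and triggering rule. Suppose it is $1/2$-accurate with probability at least $1/2$ on every game in $\mathcal G(n,n^C)$, where $C$ is the larger constant of Theorems 1 and 2. For large $n$:

1. If it uses at most $n^\alpha$ bits and $2^{n^\alpha}$ rounds, it needs more than $n^{2-\delta}$ triggers and more than $n^{1-\delta}$ rounds in the worst case.
2. If it uses at most $2^{n^{\delta/8}}$ rounds on a digraph of maximum out-degree $D$, it needs more than $n^{5/2-\delta}/D$ bits in the worst case, even when a string sent to all out-neighbours is charged once.

*Proof.* A round contains at most $n$ triggers, and charging a string once divides its cost by at most $D$. Apply Theorems 1 and 2. ∎

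**Remark 3.** The round limits control the information that can be encoded in waiting times. They permit running times far beyond any polynomial in $n$ and the condition number. The exponent $C=q+70$ is large and has not been optimized. The results are asymptotic and worst-case, so they do not conflict with the savings observed in [1] on a quadratic game.

## VI. CONCLUSION AND FUTURE WORK

We have proved limits on NE seeking in restricted strongly monotone games with a large polynomial condition number. They hold on every network and place no restriction on local computation. Under the stated round and bit limits, the optimal exponent of the number of triggering events is 2. The exponent of the total bit cost lies between $5/2$ and 3, whereas it is at most 2 on a shared channel.

Three questions remain open: the exact exponent of the bit cost, the sharp dependence on the condition number for unrestricted protocols, and whether the same bounds hold for them in strongly monotone games.
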